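# A Polarization Proof of the Descent Theorem for Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Symplectic gradient adjustment (SGA) modifies gradient descent to counteract the rotation caused by interacting losses. Its main guarantee in general games, due to Balduzzi et al. (2018), concerns regions where the symmetric part of the game Hessian is semidefinite. There SGA moves the norm of the gradient in the desired direction, provided the adjustment has the right sign and magnitude below $4/\kappa$, where $\kappa$ is the spread of the eigenvalues. This paper derives the full theorem from one application of the polarization identity. The spectral shift, matrix square root, Cauchy–Schwarz estimate and completion of a square in the original proof are all unnecessary. The argument also gives a quantitative bound valid in every game and, with one extra weight, the optimal range for the adjustment.

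## 1. Introduction

When several players each descend their own loss, the parameters can circle a fixed point without approaching it. Balduzzi et al. (2018) traced the rotation to the antisymmetric term in the decomposition $\mathbf H=\mathbf S+\mathbf A$ of the game Hessian. Their remedy, SGA, replaces the simultaneous gradient $\boldsymbol\xi$ by $\boldsymbol\xi_\lambda=\boldsymbol\xi+\lambda\mathbf A^\intercal\boldsymbol\xi$.

**Background and problem description.** Fixed points are the zeros of $\mathcal H=\frac12\|\boldsymbol\xi\|^2$, so one wants to know whether a small step along $-\boldsymbol\xi_\lambda$ lowers $\mathcal H$. This is easy to decide when $\mathbf A=0$ or $\mathbf S=0$. The main theorem of Balduzzi et al. (2018), their theorem 5, handles games where both terms are present. For $0<\lambda<4/\kappa$, it gives $\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle\ge0$ when $\mathbf S\succeq0$, and $\langle\boldsymbol\xi_{-\lambda},\nabla\mathcal H\rangle\le0$ when $\mathbf S\preceq0$. The obstacle is a cross term $\boldsymbol\xi^\intercal\mathbf A\mathbf S\boldsymbol\xi$, which can have either sign.

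**Outline and summary of main contributions.** Section 2 gives the definitions and a warmup. Section 3.1 proves the theorem. The idea is to leave $\langle\boldsymbol\xi_\lambda,\mathbf S\boldsymbol\xi\rangle$ unexpanded and write it as a difference of two values of the quadratic form of $\mathbf S$. The smallest eigenvalue bounds one value and the largest bounds the other, so the cross term never appears. Section 3.2 shows that the constant 4 cannot be raised and finds the optimal range when both extreme eigenvalues are known.

**Caveat.** Like the original, the theorem is a pointwise statement about directions. Convergence of the discrete iteration is not treated here.

**Related work.** Theorem 1 is due to Balduzzi et al. (2018), as is the use of the orthogonality $\boldsymbol\xi\perp\mathbf A^\intercal\boldsymbol\xi$. Their argument is the only earlier proof of the full statement that I know of, and it is the one compared against below. Gemp & Mahadevan (2018) found the same algorithm independently. Letcher et al. (2019) prove local convergence of SGA, with parameters quantified by $\kappa$. Vater et al. (2025) give convergence estimates for two players; their global result for quadratic games takes $\mathbf S$ positive definite or zero.

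Combining polarization with eigenvalue bounds is a classical device. It is the textbook way to recover the norm of a symmetric operator from its quadratic form. It also yields the bound $|\mathbf u^\intercal\mathbf S\mathbf v|\le\kappa/2$ for orthonormal vectors (Mirsky, 1957), a relative of Wielandt's inequality (see Lin & Sinnamon, 2012). The constant in proposition 2 is familiar from the reverse Cauchy–Schwarz inequality of Shisha & Mond (1967). None of these results is assumed below. The contribution here is to apply the device to the pair $(\boldsymbol\xi_\lambda,\boldsymbol\xi)$.

**Notation.** Norms and inner products are Euclidean. The Hessian is $\mathbf H$, while $\mathcal H$ is a scalar function. All quantities are evaluated at a single point $\mathbf w$.

## 2. The structure of the adjusted dynamics

### 2.1. Games and their Hessians

**Definition 1.** *In an $n$-player game, the parameter vector $\mathbf w\in\mathbb R^d$ is split into blocks $\mathbf w_1,\dots,\mathbf w_n$. Player $i$ chooses $\mathbf w_i$ and incurs a $C^2$ loss $\ell_i(\mathbf w)$.*

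The *simultaneous gradient* is $\boldsymbol\xi=(\nabla_{\mathbf w_1}\ell_1,\dots,\nabla_{\mathbf w_n}\ell_n)$. Its Jacobian $\mathbf H=(\partial\xi_\alpha/\partial w_\beta)_{\alpha,\beta}$ is the *game Hessian*. Set

$$\mathbf S=\tfrac12(\mathbf H+\mathbf H^\intercal),\qquad \mathbf A=\tfrac12(\mathbf H-\mathbf H^\intercal),\qquad \mathbf a=\mathbf A^\intercal\boldsymbol\xi,\qquad \boldsymbol\xi_\lambda=\boldsymbol\xi+\lambda\mathbf a .$$

The chain rule applied to $\mathcal H=\frac12\|\boldsymbol\xi\|^2$, and the antisymmetry of $\mathbf A$, give

$$\nabla\mathcal H=\mathbf H^\intercal\boldsymbol\xi=\mathbf S\boldsymbol\xi+\mathbf a\qquad\text{and}\qquad\langle\boldsymbol\xi,\mathbf a\rangle=0 .$$

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $\mathbf S$. Their difference $\kappa=\sigma_{\max}-\sigma_{\min}$ is the *additive condition number*. In an orthonormal eigenbasis, the quadratic form $q(\mathbf v)=\mathbf v^\intercal\mathbf S\mathbf v$ equals $\sum_\alpha\sigma_\alpha v_\alpha^2$. Hence

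$$\sigma_{\min}\|\mathbf v\|^2\le q(\mathbf v)\le\sigma_{\max}\|\mathbf v\|^2,$$

and if $\mathbf S\succeq0$ then $q(\mathbf v)=0$ implies $\mathbf S\mathbf v=0$.

### 2.2. Warmup: equal eigenvalues

**Example 1** (games with $\kappa=0$)**.** *If $\mathbf S=\sigma\mathbf I$, then orthogonality gives*

$$\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle=\langle\boldsymbol\xi+\lambda\mathbf a,\ \sigma\boldsymbol\xi+\mathbf a\rangle=\sigma\|\boldsymbol\xi\|^2+\lambda\|\mathbf a\|^2 .$$

*The case $\sigma=\lambda=0$ is the conservation law that Balduzzi et al. (2018) found for Hamiltonian games.*

In a general game, the same expression with $\sigma=\sigma_{\min}$ is a lower bound once $\frac\kappa4\|\lambda\mathbf a\|^2$ is subtracted, as the next section shows.

## 3. Guarantees

### 3.1. The descent theorem

**Theorem 1** (Balduzzi et al., 2018, theorem 5)**.** *Let $0<\lambda<4/\kappa$, where $4/0=\infty$.*

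*(i) If $\mathbf S\succeq0$, then $\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle\ge0$.*

*(ii) If $\mathbf S\preceq0$, then $\langle\boldsymbol\xi_{-\lambda},\nabla\mathcal H\rangle\le0$.*

*Equality holds only if $\nabla\mathcal H=0$. In particular, both inequalities are strict when $\mathbf H$ is invertible and $\boldsymbol\xi\ne0$.*

The original leaves the condition $\boldsymbol\xi\neq0$ implicit. It is necessary, since both inner products vanish at a fixed point.

*Proof.* Apply the polarization identity $4\langle\mathbf u,\mathbf S\mathbf v\rangle=q(\mathbf u+\mathbf v)-q(\mathbf u-\mathbf v)$ to $\boldsymbol\xi_\lambda$ and $\boldsymbol\xi$. Since $\boldsymbol\xi\perp\mathbf a$,

$$4\langle\boldsymbol\xi_\lambda,\mathbf S\boldsymbol\xi\rangle=q(2\boldsymbol\xi+\lambda\mathbf a)-q(\lambda\mathbf a)\ \ge\ \sigma_{\min}\big(4\|\boldsymbol\xi\|^2+\lambda^2\|\mathbf a\|^2\big)-\sigma_{\max}\lambda^2\|\mathbf a\|^2 .$$

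Divide by 4 and add $\langle\boldsymbol\xi_\lambda,\mathbf a\rangle=\lambda\|\mathbf a\|^2$ to get

$$\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle\ \ge\ \sigma_{\min}\|\boldsymbol\xi\|^2+\lambda\Big(1-\frac{\lambda\kappa}{4}\Big)\|\mathbf a\|^2. \tag{1}$$

This proves (i). Equality in (i) forces $\mathbf a=0$. It then reads $q(\boldsymbol\xi)=0$, so $\nabla\mathcal H=\mathbf S\boldsymbol\xi=0$.

For (ii), apply (i) and its equality case with all losses negated. This preserves $\mathbf a$, $\mathcal H$ and $\kappa$, while turning $\mathbf S$ into $-\mathbf S$ and $\boldsymbol\xi_\lambda$ into $-\boldsymbol\xi_{-\lambda}$. $\square$

**Comparison with the original proof.** Balduzzi et al. (2018, appendix B) expand the inner product and shift $\mathbf S$ to reduce to $\sigma_{\min}=0$. They factor the shifted matrix as $\mathbf T^\intercal\mathbf T$, then bound the cross term using Cauchy–Schwarz and the operator norm of $\mathbf T$. Next they change variables to $\sqrt\lambda$ and $\sqrt{\sigma_{\max}}$ and complete a square. Strictness comes from a case analysis on the kernels of $\mathbf A$ and $\mathbf T$.

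The first display above replaces that whole chain of estimates, and strictness is read off from (1). The display also explains the threshold. The 4 comes from the polarization identity, and $\kappa$ appears because $\lambda^2\|\mathbf a\|^2$ is added with weight $\sigma_{\min}$ and subtracted with weight $\sigma_{\max}$.

### 3.2. How large can $\lambda$ be?

The proof of theorem 1 is complete. This section checks how much its one estimate gives away.

**Example 2** (failure for large $\lambda$)**.** *For $t>s\ge0$ and $b\neq0$, take*

$$\ell_1(x,y)=\frac{t^2}2x^2+bxy\qquad\text{and}\qquad\ell_2(x,y)=\frac{s^2}2y^2-bxy .$$

*Then $\mathbf S=\operatorname{diag}(t^2,s^2)$, $\kappa=t^2-s^2$ and $\mathbf a=(-b\xi_2,b\xi_1)$, so*

$$\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle=t^2\xi_1^2+s^2\xi_2^2-\lambda b\kappa\,\xi_1\xi_2+\lambda b^2(\xi_1^2+\xi_2^2).$$

*Since $\det\mathbf H=s^2t^2+b^2>0$, the vector $\boldsymbol\xi=\mathbf H\mathbf w$ takes every value in $\mathbb R^2$.*

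*If $s=0$, choose $\boldsymbol\xi=(2b,\kappa)$. The inner product is $b^2\big(\kappa(4-\lambda\kappa)+4\lambda b^2\big)$. For any $\lambda>4/\kappa$, this is negative when $b$ is small.*

*If $s>0$, choose $\boldsymbol\xi=(\sqrt s,\sqrt t)$ and $b=\frac12(t-s)\sqrt{st}$. The inner product is $st(s+t)\big(1-\frac\lambda4(t-s)^2\big)$, which is negative for $\lambda>4/(t-s)^2$.*

Thus $4/\kappa$ is the best threshold that depends on $\kappa$ alone. When $\sigma_{\min}>0$ the example leaves room for a larger one, and polarization attains it.

**Proposition 2.** *Theorem 1 remains true with $\kappa$ replaced by*

$$\kappa_*=\Big(\sqrt{|\sigma_{\max}|}-\sqrt{|\sigma_{\min}|}\Big)^2 .$$

The proof is in appendix A. By example 2, no larger threshold can be stated in terms of $\sigma_{\min}$ and $\sigma_{\max}$.

## 4. Discussion

The derivation of (1) uses one property of the adjustment: it is orthogonal to $\boldsymbol\xi$. It uses neither the sign of $\lambda$ nor the semidefiniteness of $\mathbf S$, so (1) holds at every point of every game and for every real $\lambda$.

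The bound also supplies a rate. Along a solution of $\dot{\mathbf w}=-\boldsymbol\xi_\lambda$ with $\lambda\ge0$ and $\lambda\kappa\le4$, it gives $\frac{d}{d\tau}\mathcal H\le-2\sigma_{\min}\mathcal H$, where $\tau$ denotes time. So $\mathcal H$ decays exponentially for as long as $\sigma_{\min}$ stays above a positive constant.

# APPENDIX

## A. Proof of proposition 2

*Proof.* Negating the losses preserves $\kappa_*$, so it suffices to treat $\mathbf S\succeq0$. Put $s=\sqrt{\sigma_{\min}}$ and $t=\sqrt{\sigma_{\max}}$. If $s=t$, then $\kappa_*=\kappa=0$ and theorem 1 applies. Otherwise let $r=\frac{t+s}{t-s}>0$, so that

$$s^2(1+r)^2=t^2(1-r)^2\qquad\text{and}\qquad\kappa/r=\kappa_* .$$

Polarize $\boldsymbol\xi_\lambda$ against $r\boldsymbol\xi$:

$$\begin{aligned}
4r\langle\boldsymbol\xi_\lambda,\mathbf S\boldsymbol\xi\rangle
&=q\big((1+r)\boldsymbol\xi+\lambda\mathbf a\big)-q\big((1-r)\boldsymbol\xi+\lambda\mathbf a\big)\\
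&\ge\big(s^2(1+r)^2-t^2(1-r)^2\big)\|\boldsymbol\xi\|^2-\kappa\lambda^2\|\mathbf a\|^2\\
&=-\kappa\lambda^2\|\mathbf a\|^2 .
\end{aligned}$$

Dividing by $4r$ and adding $\langle\boldsymbol\xi_\lambda,\mathbf a\rangle=\lambda\|\mathbf a\|^2$ gives

$$\langle\boldsymbol\xi_\lambda,\nabla\mathcal H\rangle\ \ge\ \lambda\Big(1-\frac{\lambda\kappa_*}{4}\Big)\|\mathbf a\|^2\ \ge\ 0$$

for $0<\lambda<4/\kappa_*$. If the left side vanishes, then $\mathbf a=0$, hence $q(\boldsymbol\xi)=0$ and $\nabla\mathcal H=\mathbf S\boldsymbol\xi=0$. $\square$
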